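# How Far Apart Can the Slices of One Network Be? Sharp Depth Laws for Scalable Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In width-scalable federated learning, every client runs a leading slice of one global network. The generalization analysis of ScalableFL predicts a benefit from sharing when the distances between consecutive slices have a bounded sum, but it does not estimate these distances. We determine how large they can be for $M$ nested widths and $L$ sliced 1-Lipschitz layers. At fixed depth, their largest sum is asymptotic to $\sqrt M(\pi^{-1}\ln M)^{L-1}/(L-1)!$. Nevertheless, the $M$ slices together fit noise only $(\pi^{-1}\ln M)^L/L!$ times better than one model, whereas $M$ separate models gain a factor $\sqrt M$. We find the exact exponents at logarithmic depth and show that the advantage of sharing disappears at depth of order $\ln^2M$. The upper bounds hold for arbitrary nonlinear layers and widths. Both linear and ReLU networks attain them.

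## I. Introduction

ScalableFL, introduced by Nitta et al. [1], trains clients of different sizes from a single set of weights. Each client takes the upper-left block of every weight tensor that it uses. The analysis in [1] orders the $M$ submodels by size and bounds the generalization gap through the distances $\hat r_j$ between consecutive ones. If $\sum_j\hat r_j=O(1)$, the bound improves on separate training by a factor $\sqrt M$.

These distances are not free parameters, because all submodels are cut from the same weights. This raises a question: **how different can the slices of one norm-bounded network be?** With one hidden layer, the added channels contribute orthogonal increments. With more layers, added channels also change the values of the old ones, and these changes compound.

We make three contributions.

- We prove an explicit bound for all $M$ and $L$. It rests on a measure of roughness across clients that no shared nonlinear layer can increase.
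- We find the sharp constants at every fixed depth, the sharp exponents at logarithmic depth, and the transition at depth $\ln^2M$.
- We deduce generalization bounds that need no hypothesis on the $\hat r_j$. They are asymptotically exact for deep linear networks.

## II. Related Works

*Sliced Models.* Leading slices are used in slimmable networks [2], HeteroFL [3], FjORD [4] and ScalableFL [1]. Prefix-LM [5] imposes block-triangular weights, so that narrow features are prefixes of wide ones. We treat dense weights, as in [1].

*Triangular Truncation.* Deleting the upper triangle of an $M\times M$ matrix can increase its norm by a factor of order $\ln M$ [6]. The sharp factor is asymptotically $\pi^{-1}\ln M$ [7]. The first logarithm in Theorem 2 is this phenomenon. Iterating the classical estimate gives powers of $\ln M$, but misses the factorial and the behavior at growing depth. We also use the Helson–Szegő argument for the weighted Riesz projection [8], [9].

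*Quantum Ordered Search.* A slicing step asks each channel whether its index exceeds an unknown width. A linear sliced network therefore resembles a quantum algorithm for searching an ordered list [10]. Høyer, Neerbek and Shi [11] proved that exact search needs $\pi^{-1}(\ln M-1)$ queries, by tracking weighted overlaps between pairs of states. Carolan and Childs [12] matched the constant using wave packets that move in logarithmic position. The packets in Appendix C follow their idea.

Quantum queries are unitary, whereas slicing destroys coordinates, as in the bomb query model of Lin and Lin [13]. They show that this squares the query complexity. For linear layers, these results already point to the order $\ln^2M$.

*Present Work.* To our knowledge, the bounds for nonlinear layers, their attainment by ReLU networks, and the sharp laws for repeated slicing are new. Table I gives a comparison.

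**Table I. Related estimates.**

| | [6], [7] | [11], [12] | [13] | This paper |
|---|---|---|---|---|
| Repeated operations | × | ✓ | ✓ | ✓ |
| Coordinates are destroyed | ✓ | × | ✓ | ✓ |
| Sharp constants | ✓ | ✓ | × | ✓ |
| Nonlinear layers | × | × | × | ✓ |

## III. Methods

### A. Architecture

Let $H_0,\dots,H_{L+1}$ be real separable Hilbert spaces. A *sliced network* consists of an input $v\in H_0$, shared maps $\Phi_l:H_{l-1}\to H_l$, and nested orthogonal projections $P_1^l\le\dots\le P_M^l$ on $H_l$ for $1\le l\le L$. Client $j$ computes

$$a_j^0=v,\qquad a_j^l=P_j^l\Phi_l(a_j^{l-1}),\qquad f_j=\Phi_{L+1}(a_j^L).$$

For a convolutional network, $H_l$ holds the feature maps of a whole dataset, with the root-mean-square norm over samples. The projection $P_j^l$ zeroes the channels that client $j$ lacks. Zeroing both input and output channels is the slicing rule of [1].

### B. Measures of Dissimilarity

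The first measure is the *total gap*

$$S(M,L)=\sup\sum_{j=2}^M\|f_j-f_{j-1}\|.$$

Its summands are the $L^2$ distances that the radii $\hat r_j$ of [1] describe.

The second measure is the *capacity to fit noise*

$$\Gamma(M,L)=\sup_Z\ \mathbb E\,\sup\sum_{j=1}^M\langle f_j,Z_j\rangle .$$

Here $Z_1,\dots,Z_M$ are independent centered vectors in the output space with $\mathbb E\|Z_j\|^2\le1/M$. The unlabeled suprema range over all networks satisfying Assumption 1 below. One common output in the unit ball has capacity $1$, and $M$ unrelated outputs have capacity $\sqrt M$.

## IV. Theoretical Analysis

**Assumption 1 (Norm control).** Each $\Phi_l$ is 1-Lipschitz with $\Phi_l(0)=0$, and $\|v\|\le1$.

This covers convolutions of operator norm at most one followed by ReLU. Other Lipschitz constants multiply the upper bounds by their product. A bias can be written as a weight on a constant channel kept by every client.

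Throughout, put

$$\Lambda=\ln M,\qquad \beta_k(t)=\frac{(t/\pi)^k}{k!}.$$

**Theorem 1 (All sizes).** For all $M,L\ge1$ and $0\le s<1/2$,

$$\max\Big\{\frac{S(M,L)}{2M},\ \frac{\Gamma(M,L)}{\sqrt M}\Big\}\le\frac{(\pi/(2M))^{s}}{(1-2s)\cos^L(\pi s)}.$$

**Theorem 2 (Fixed depth).** For fixed $L\ge1$, as $M\to\infty$,

$$S(M,L)=\big(1+O(\Lambda^{-1/2})\big)\sqrt M\,\beta_{L-1}(\Lambda),\qquad \Gamma(M,L)=\big(1+O(\Lambda^{-1/2})\big)\beta_L(\Lambda).$$

For growing depth, define

$$E=\max_{0\le s<1/2}\big[s\Lambda+L\ln\cos\pi s\big]=\frac\Lambda\pi\arctan\frac{\Lambda}{\pi L}-\frac L2\ln\Big(1+\frac{\Lambda^2}{\pi^2L^2}\Big).$$

**Theorem 3 (Growing depth).** Fix $c>0$. There is $\varepsilon=O_c(\Lambda^{-1/3})$ such that, for all large $M$ and all $L\ge c\Lambda$,

$$(1-\varepsilon)e^{-(1+\varepsilon)E}\le\frac{\Gamma(M,L)}{\sqrt M}\le e^{-(1-\varepsilon)E},$$

$$(1-\varepsilon)e^{-(1+\varepsilon)E}\le\frac{S(M,L)}{M}\le 2e^{-(1-\varepsilon)E}.$$

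The lower bounds in Theorems 2 and 3 hold for finite networks with weight matrices of norm at most one, with either linear or ReLU activations.

The proofs view $j\mapsto a_j^l$ as a path. A shared layer cannot make this path rougher. Slicing multiplies each channel by a step function of $j$, which moves energy toward higher frequencies at a limited rate. The clients become unrelated only when the energy has traveled from frequency $1/M$ to frequency $1$.

We next turn to generalization. Suppose each client has $m$ inputs $x_{ji}$, and let $n=mM$. For scalar submodels $f^{(j)}$ and independent random signs $\epsilon_{ji}$, put

$$\mathfrak R=\frac1n\,\mathbb E\sup\sum_{j,i}\epsilon_{ji}f^{(j)}(x_{ji}).$$

By symmetrization and contraction, twice the mean of $\mathfrak R$ bounds the expected uniform generalization gap of a 1-Lipschitz loss.

**Corollary 1.**

(a) Let $f^{(j)}(x)=w^\top P_j^LG_L\cdots P_j^1G_1x$, where $w$, the $G_l$ and the $x_{ji}$ have norm at most one. Then $\mathfrak R\le\Gamma(M,L)/\sqrt n$. For orthonormal inputs and unrestricted widths, $\sqrt n\,\mathfrak R$ also satisfies the lower bounds for $\Gamma$ in Theorems 2 and 3.

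(b) Let the inputs be i.i.d. from $Q$ with $\mathbb E\|x\|^2\le1$. For any class of nonlinear sliced networks satisfying Assumption 1 whose submodels lie in a fixed $d$-dimensional subspace of $L^2(Q)$, the mean of $\mathfrak R$ is at most $\Gamma(M,L)\sqrt{d/n}$.

ScalableFL also has private normalization layers and heads, and small clients drop the last stages. Unrestricted private layers can make clients arbitrarily different. A bound on their variation suffices to retain the orders of growth.

**Proposition 1 (Private layers).** Let client $j$ use maps $\Phi_{l,j}$ satisfying Assumption 1. Suppose that, for every $l$,

$$\sum_{j=2}^M\ \sup_{\|a\|\le1}\|\Phi_{l,j}(a)-\Phi_{l,j-1}(a)\|\le\tau .$$

For fixed $L$ and $\tau$, the total gap is $O(\sqrt M\Lambda^{L-1})$ and the capacity is $O(\Lambda^L)$.

This includes a bounded number of depth groups, ordered along the chain. A shallow client carries its features through unsliced bypass channels, so the layer maps change only between groups.

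## V. Results

Table II lists the resulting worst-case laws. We report no experiments. The exponent in the table is

$$\delta(\gamma)=\frac1\pi\arctan\frac1{\pi\gamma}-\frac\gamma2\ln\Big(1+\frac1{\pi^2\gamma^2}\Big),$$

which decreases from $1/2$ to $0$. The second row follows from Theorems 1 and 2, since both measures are nondecreasing in $L$.

**Table II. Laws as $M\to\infty$.**

| Depth $L$ | Total gap $S$ | Capacity $\Gamma$ |
|---|---|---|
| fixed | $\sim\sqrt M\,\beta_{L-1}(\ln M)$ | $\sim\beta_L(\ln M)$ |
| $o(\ln M)$ | $M^{1/2+o(1)}$ | $M^{o(1)}$ |
| $\sim\gamma\ln M$ | $M^{1-\delta(\gamma)+o(1)}$ | $M^{1/2-\delta(\gamma)+o(1)}$ |
| $\sim\gamma\ln^2M$ | $\Theta(M)$ | $\sim\sqrt M\,e^{-1/(2\pi^2\gamma)}$ |

### A. Shallow Networks

Slicing and norm control do not imply $\sum_j\hat r_j=O(1)$. The sum can be of order $\sqrt M$ with one hidden layer, which cancels the gain in the estimate of [1]. Corollary 1 shows that, for the classes it covers, the predicted gain survives up to a factor $\beta_L(\ln M)$. Thus large consecutive gaps do not by themselves indicate poor generalization.

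### B. Deep Networks

When $L\gg\ln^2M$, the slices have asymptotically the capacity of $M$ unrelated models. The constant $2\pi^2$ makes this transition early. For 80 distinct widths and 17 sliced layers, $E<0.06$, so Theorem 1 gives almost no restriction.

## VI. Conclusions

We determined how much the submodels of a width-sliced network can differ. Sharing costs only a polylogarithmic factor in capacity over a single model at fixed depth, and it ceases to restrict capacity beyond depth $\ln^2M$.

These are worst-case statements about the weights, and they do not describe what a training algorithm selects. The lower bounds allow arbitrarily large widths. At depth $\ln^2M$, the constant is exact for $\Gamma$ and within a factor of two for $S$.

## Appendix A: Architecture Details

This appendix describes the networks used for the lower bounds.

Index the channels by $u\in\mathbb R$. Every hidden space is $L^2(\mathbb R)$, and $P_j$ multiplies by $\mathbf 1_{u\le j}$. The Hilbert transform

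$$\mathcal Ha(u)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{a(u')}{u-u'}\,du'$$

satisfies $\mathcal H^*=-\mathcal H$ and $\mathcal H^2=-I$. Hence $G=\cos\varphi\,I+\sin\varphi\,\mathcal H$ is orthogonal.

Let $\sigma$ be the identity or ReLU. Take $v\ge0$, $\Phi_1=\sigma$, and $\Phi_l=\sigma\circ G$ for $2\le l\le L$. Write $g_j^l(t)=a_j^l(j-t)$ for $t>0$. Then

$$g_j^1(t)=v(j-t),\qquad g_j^{l+1}=\sigma(Tg_j^l),\qquad T=\cos\varphi\,I+\sin\varphi\,K,$$

where

$$Kg(t)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{g(t')}{t'-t}\,dt'.$$

*Readouts.* Fix a unit vector $\zeta\in L^2(0,1)$. The functions $e_j=\zeta(j-\cdot)$ are orthonormal, and $a_{j-1}^L$ vanishes on the support of $e_j$. The identity readout therefore gives

$$S\ge\sum_{j=2}^M\langle g_j^L,\zeta\rangle. \tag{A1}$$

Next, let the $Z_j$ be orthogonal vectors of norm $M^{-1/2}$, for instance scaled basis vectors with random signs. For $R=I$ or $R=G$, the readout $a\mapsto\sqrt M\sum_j\langle Ra,e_j\rangle Z_j$ is a linear contraction. Thus

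$$\Gamma\ge M^{-1/2}\sum_j\langle g_j^L,\zeta\rangle\qquad\text{and}\qquad\Gamma\ge M^{-1/2}\sum_j\langle Tg_j^L,\zeta\rangle. \tag{A2}$$

*Finite widths.* Let $Q_N$ project onto step functions of mesh $1/N$ supported in $[-N,N]$. It commutes with each $P_j$ and converges strongly to $I$. On its range, $\sigma$ acts coordinatewise in the basis of normalized indicators. Replacing $v$ by $Q_Nv$ and $G$ by $Q_NGQ_N$ gives finite sliced networks whose outputs converge to those above.

*Scalar outputs.* Put $\delta_j=\min_{j\le i\le M}\|g_i^L\|_{L^2(0,1)}$. The assignment $0\mapsto0$, $a_j^L\mapsto(-1)^j\delta_j/2$ is 1-Lipschitz, so it extends to a scalar 1-Lipschitz readout. Its total gap is at least $\sum_{j<M}\delta_j$. The estimates in Appendix C are nondecreasing in $j$, so the lower bounds on $S$ also hold for scalar outputs with this nonlinear readout.

## Appendix B: Proofs of the Upper Bounds

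For a finitely supported sequence $y=(y_j)_{j\in\mathbb Z}$, let $\hat y(\theta)=\sum_jy_je^{\mathrm ij\theta}$. An integral without a differential denotes the mean over $\theta\in[-\pi,\pi]$. Put $\lambda=|1-e^{\mathrm i\theta}|$, so that $2|\theta|/\pi\le\lambda\le|\theta|$, and define

$$D_y(h)=\sum_j\|y_{j+h}-y_j\|^2=\int|1-e^{\mathrm ih\theta}|^2\|\hat y\|^2 .$$

Applying a shared layer termwise does not increase any $D_y(h)$.

Extend the projections by $P_j=0$ for $j\le0$ and $P_j=P_M$ for $j\ge M$. Let $\Delta_i=P_i-P_{i-1}$, and write $(Py)_j=P_jy_j$. Extend $Z$ by zero. Independence and Parseval's identity give

$$\mathbb E\|\hat Z(\theta)\|^2\le1,\qquad\sum_j\langle f_j,Z_j\rangle\le\int\|\hat f\|\,\|\hat Z\|. \tag{B1}$$

### Proof of Theorem 1

The case $s=0$ is immediate. For $s>0$, put $\|y\|_s^2=\int\lambda^{2s}\|\hat y\|^2$.

*Shared layers.* The binomial series gives

$$\lambda^{2s}=2^s(1-\cos\theta)^s=2^s\sum_{k\ge1}c_k(1-\cos^k\theta),\qquad c_k\ge0 .$$

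Since $\cos^k\theta$ is the characteristic function of a symmetric random walk, $\|y\|_s^2$ is a nonnegative combination of the $D_y(h)$. Hence shared layers do not increase it.

*Slicing.* The $\Delta_i$ are mutually orthogonal, and $\Delta_i(Py)_j=\mathbf 1_{j\ge i}\Delta_iy_j$. Lemma 2 in Appendix D, applied coordinatewise, gives $\|Py\|_s\le\sec(\pi s)\|y\|_s$.

*Input.* Set $a_j^0=v$ for $1\le j\le M$ and $a_j^0=0$ otherwise. The Fejér probability density

$$\frac{\sin^2(M\theta/2)}{2\pi M\sin^2(\theta/2)}$$

is at most $\pi/(2M\theta^2)$. Under it, $\Pr(M|\theta|>t)\le\pi/t$, and so $\mathbb E(M|\theta|)^{2s}\le\pi^{2s}/(1-2s)$. This bounds $\|a^0\|_s$. After $L$ slices we obtain

$$\|f\|_s\le\sqrt M\,(\pi/M)^s(1-2s)^{-1/2}\sec^L(\pi s).$$

Since $\lambda\le2$, the total gap is at most $\sqrt{MD_f(1)}\le2^{1-s}\sqrt M\|f\|_s$. For $\Gamma$, apply Cauchy–Schwarz in (B1) and use $\int\lambda^{-2s}\le2^{-2s}/(1-2s)$. ∎

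### Upper bound in Theorem 3

The maximizer defining $E$ is $s^*=\pi^{-1}\arctan(\Lambda/(\pi L))$. By concavity of the arctangent,

$$E=\int_0^\Lambda\frac1\pi\arctan\frac{x}{\pi L}\,dx\ \ge\ \frac{\Lambda s^*}2\ \ge\ c'\frac{\Lambda^2}L, \tag{B2}$$

where $c'>0$ depends only on $c$. Also, $s^*$ stays away from $1/2$. Theorem 1 at $s^*$ therefore gives the bound $e^{-E+O(s^*)}=e^{-E+O(E/\Lambda)}$. ∎

### Upper bound in Theorem 2

A single exponent $s$ loses a constant factor, so we follow each scale separately. For $h\ne0$, put

$$U_y(h)=\sqrt{D_y(h)/|h|},\qquad\ell(h)=\max\{\ln(M/|h|),0\}.$$

Consider sequences with $\|y_j\|\le1$ and at most $4M$ nonzero terms. Such a sequence has *type $(k,A)$* if

$$U_y(h)\le A\beta_k(\ell(h))+C(1+\ell(h))^{k-1/2}\qquad\text{for all }h\neq0 .$$

Here and below, constants are independent of $M$ and of the network. For $|h|>M$ we always have $U_y(h)\le4$, so only $1\le h\le M$ needs checking. Define

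$$\kappa_\rho=\frac{\rho\lambda}{\rho^2+\lambda^2},\qquad J_\rho(y)=\int\lambda\kappa_\rho\|\hat y\|^2 .$$

**Lemma 1.** Let $1/M\le\rho\le2$ and $t=\ln(M\rho)$. Sequences of type $(k,A)$, with a common constant $C$, satisfy

$$J_\rho(y)\le\tfrac12B(t)^2,\qquad B(t)=A\beta_k(t)+C'(1+t)^{k-1/2}. \tag{B3}$$

If $\omega\ge0$ is a random function with $\mathbb E\,\omega(\theta)^2\le1$ for every $\theta$, then

$$\mathbb E\sup_y\int_{\lambda\le\rho}\omega\|\hat y\|\le A\beta_{k+1}(t)+O\big((1+t)^{k+1/2}\big). \tag{B4}$$

*Proof.* Choose $q\in(0,1)$ with $(1-q)^2=q\rho^2$. Then $q\le e^{-\rho/2}$. The distribution

$$p(h)=\frac{\rho}{\sqrt{\rho^2+4}}\,q^{|h|}\qquad(h\in\mathbb Z)$$

has characteristic function $\rho^2/(\rho^2+\lambda^2)$ and absolute mean $2/(\rho\sqrt{\rho^2+4})$. Consequently,

$$\int\frac{\kappa_\rho}\lambda=\frac{p(0)}\rho\le\frac12,\qquad J_\rho(y)=\frac\rho2\sum_hp(h)D_y(h)\le\frac12\,\mathbb E^*U_y(h)^2, \tag{B5}$$

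where $\mathbb E^*$ refers to the distribution $p^*(h)=\frac12\rho^2|h|q^{|h|}$.

Put $Y=|\ln(\rho|h|)|$. Then

$$\mathbb E^*e^Y\le\rho\sum_{h\ge1}(1+\rho^2h^2)e^{-\rho h/2}=O(1),$$

so all moments of $Y$ are bounded. Since $|\ell(h)-t|\le Y$,

$$U_y(h)\le A\beta_k(t)+O\big((1+t)^{k-1/2}(1+Y)^{k+1}\big).$$

Minkowski's inequality and (B5) prove (B3).

For (B4), note that $\int_0^r\kappa_\varrho\,d\varrho/\varrho=\arctan(r/\lambda)$. When $\lambda\le\rho$, we also have $\arctan(\lambda/\rho)\le2\kappa_\rho$. Hence

$$\mathbf 1_{\lambda\le\rho}\le\frac2\pi\arctan\frac1{M\lambda}+\frac2\pi\int_{1/M}^\rho\kappa_\varrho\frac{d\varrho}\varrho+\frac4\pi\kappa_\rho .$$

Multiply by $\omega\|\hat y\|$ and integrate. The first term contributes $O(1)$ by Cauchy–Schwarz, because

$$\int\|\hat y\|^2\le4M,\qquad\int\arctan^2\frac1{M\lambda}=O(1/M).$$

For the other two terms, Cauchy–Schwarz, (B3) and (B5) give

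$$\mathbb E\sup_y\int\kappa_\varrho\,\omega\|\hat y\|\le\tfrac12B(\ln(M\varrho)).$$

The total is at most $O(1)+\pi^{-1}\int_0^tB(t')\,dt'+2B(t)/\pi$, which proves (B4). ∎

*One slicing step.* From

$$P_{j+h}y_{j+h}-P_jy_j=P_j(y_{j+h}-y_j)+(P_{j+h}-P_j)y_{j+h}$$

we obtain

$$U_{Py}(h)\le U_y(h)+N_h(y),\qquad N_h(y)^2=\frac1h\sum_{r=0}^{h-1}\sum_i\|\Delta_iy_{i+r}\|^2. \tag{B6}$$

The function $N_h$ is a seminorm. Split $y=y^<+y^>$ according to whether $\lambda\le1/h$ or $\lambda>1/h$. For the high frequencies,

$$N_h(y^>)^2\le\frac1h\sum_j\|y_j^>\|^2\le2J_{1/h}(y).$$

For the low frequencies, $\|\Delta_iy^<_{i+r}\|\le\int_{\lambda\le1/h}\|\Delta_i\hat y\|$. Minkowski's inequality in $i$ then gives

$$N_h(y^<)\le\int_{\lambda\le1/h}\|\hat y\|.$$

By Lemma 1 with $\omega=1$, slicing takes type $(k,A)$ to type $(k+1,A)$. Shared layers preserve the type.

*The first layer.* Use the input $a_j^0=\eta_jv$, where $\eta=1$ on $[1,2M]$ and $\eta$ falls linearly to zero over $M$ steps on each side. This leaves the outputs of clients $1,\dots,M$ unchanged.

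For $y_j=\Phi_1(a_j^0)$ and $1\le h\le M$, we have $D_y(h)\le2h^2/M$. We also have $N_h(y)\le1$, since $y$ is constant on $[1,2M]$. By (B6),

$$U_{a^1}(h)\le1+\sqrt2\,e^{-\ell(h)/2},$$

so $a^1$ has type $(0,1)$. By induction, $f$ has type $(L-1,1)$.

The total gap is at most $\sqrt M\,U_f(1)$, which gives the bound on $S$. The bound on $\Gamma$ follows from (B1) and (B4) with $\rho=2$ and $\omega=\|\hat Z\|$. ∎

### Proof of Proposition 1

Extend $\Phi_{l,j}$ constantly in $j$ outside $[1,M]$. For a given layer, let $\tau_j$ be the summands in the hypothesis. Since

$$\sum_j\Big(\sum_{j<i\le j+h}\tau_i\Big)^2\le h\tau^2,$$

the layer increases $U(h)$ by at most $\tau$. It therefore preserves the index $k$ of the type, with larger constants.

In the first layer, the restriction of $y$ to $[1,2M]$ is a constant plus steps of total size at most $\tau$. A step of size $b$ has $N_h\le b$, so $N_h(y)\le1+\tau$. The preceding induction now applies. ∎

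### Proof of Corollary 1

(a) Write $f^{(j)}(x)=\langle w_j,x\rangle$. The vectors

$$w_j=G_1^\top P_j^1\cdots G_L^\top P_j^Lw$$

are the outputs of a sliced network with input $w$. Take $Z_j=n^{-1/2}\sum_i\epsilon_{ji}x_{ji}$ to get the upper bound. For orthonormal inputs, the $Z_j$ are orthogonal with norm $M^{-1/2}$. Hence (A2) applies, with $\sigma$ the identity.

(b) Regard the layers as acting on square-integrable functions of $x$. Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of the subspace, and put

$$Z_j=(nd)^{-1/2}\sum_{i,r}\epsilon_{ji}\psi_r(x_{ji})\psi_r .$$

Then $\mathbb E\|Z_j\|^2=1/M$ and $\sum_i\epsilon_{ji}f^{(j)}(x_{ji})=\sqrt{nd}\,\langle f^{(j)},Z_j\rangle$. ∎

## Appendix C: Proofs of the Lower Bounds

We use the networks of Appendix A and the norms

$$\|g\|_{(\alpha)}^2=\int_0^\infty g(t)^2t^{2\alpha-1}\,dt,\qquad0<\alpha\le1/2 .$$

Each norm dominates that of $L^2(0,1)$. The map $\sigma$ is positively homogeneous and 1-Lipschitz in each of them.

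### Lower bound in Theorem 2

Take $\varphi=\pi/2$, so that $T=K$. Take $v=M^{-1/2}\mathbf 1_{(0,M]}$, $\zeta=\mathbf 1_{(0,1]}$ and $\alpha=1/\Lambda$. Put

$$q_k=K^k\zeta,\qquad\tilde q_k=(\sigma\circ K)^k\zeta .$$

Both operations commute with dilations, so $g_j^l(t)=M^{-1/2}\tilde q_{l-1}(t/j)$.

*The linear iterates.* By Lemma 3 in Appendix D, $q_k$ has Mellin transform $\cot^k(\pi w)/w$. Subtract its principal part at $w=0$, whose leading term is $\pi^{-k}w^{-k-1}$. The remainder is $O(1/(1+|w|))$ on $0\le\operatorname{Re}w\le1/2$.

The function $\mathbf 1_{t<1}\ln^r(1/t)/r!$ has transform $w^{-r-1}$. Plancherel's theorem therefore gives

$$q_k(t)=p_k(\ln(1/t))\mathbf 1_{t<1}+R_k(t),\qquad\|R_k\|_{(\alpha)}=O(1),$$

where $p_k$ is a polynomial with leading term $\beta_k$. Since $p_k$ is positive at large arguments, the negative part of $q_k$ also has norm $O(1)$. These bounds are uniform in $\alpha$.

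*The effect of ReLU.* Lemma 3 gives $\|K\|_{(\alpha)}\le1/\sin\pi\alpha\le\Lambda/2$. Hence

$$\|\tilde q_k-q_k\|_{(\alpha)}\le\tfrac12\Lambda\|\tilde q_{k-1}-q_{k-1}\|_{(\alpha)}+O(1).$$

For $k\ge1$, it follows that both $\tilde q_k$ and $K\tilde q_{k-1}$ lie within $O(\Lambda^{k-1})$ of $q_k$.

Dilation by $j\le M$ multiplies the norm by $j^\alpha\le e$. If $q$ is either of these two functions, then

$$\int_0^1q(t/j)\,dt=\int_0^1p_k(\ln(j/t))\,dt+O(\Lambda^{k-1})=\beta_k(\ln j)+O(\Lambda^{k-1}).$$

For $q=\tilde q_0$, the integral equals $1$. Finally,

$$\sum_{j\le M}\beta_k(\ln j)=M\beta_k(\Lambda)\big(1+O(1/\Lambda)\big).$$

Apply (A1) with $k=L-1$, and the second inequality of (A2) with $k=L$. ∎

### Lower bound in Theorem 3

Put

$$W=\Lambda^{2/3},\qquad X=\Lambda+2W,\qquad V=\frac{X}{L-1}.$$

Then $V=O_c(1)$. Choose $s\in(0,1/2)$ with $\pi\tan\pi s=V$, and take $\varphi=\pi s$ and $\alpha=1/2-s$.

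*One layer.* Write $g(t)=t^{-\alpha}\psi(-\ln t)$. By Lemma 3, the operator $\bar T=\cos(\pi s)T$ acts on $\psi$ by the Fourier multiplier

$$\mu(\xi)=\cos(\pi s)\,\frac{\sin(\pi(\alpha+\mathrm i\xi)+\pi s)}{\sin\pi(\alpha+\mathrm i\xi)}=\frac1{1+\mathrm i(V/\pi)\tanh\pi\xi}.$$

Thus $\bar T$ is a contraction in $\|\cdot\|_{(\alpha)}$. For real $b$ and $x$,

$$|(1+\mathrm ib)^{-1}-e^{-\mathrm ib}|\le\tfrac32b^2,\qquad|\tanh x-x|\le\tfrac13|x|^3 .$$

Therefore

$$|\mu(\xi)-e^{-\mathrm iV\xi}|=O(V^2\xi^2+V|\xi|^3). \tag{C1}$$

Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\|\chi\|_2=1$. Define

$$F_z(t)=t^{-\alpha}W^{-1/2}\chi\Big(\frac{-\ln t-z}{W}\Big).$$

This function is nonnegative, has $\|F_z\|_{(\alpha)}=1$, and is supported in $[e^{-z-W},e^{-z}]$. Since $\sigma$ fixes $F_{z+V}$, Plancherel's theorem and (C1) give

$$\|\sigma(\bar TF_z)-F_{z+V}\|_{(\alpha)}=O(V^2W^{-2}+VW^{-3}). \tag{C2}$$

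*The input.* Take $v(u)=e^{-sX}F_{-X}(-u)$ for $u<0$, and $v(u)=0$ otherwise. The support of $F_{-X}$ lies in $[Me^W,e^X]$, so $\|v\|_2\le1$. Moreover,

$$g_j^1=e^{-sX}F_{-X}(\cdot-j).$$

The weight $t^{-2s}$ is decreasing, so shifts to the right do not increase the norm. For $j\le M$ we get

$$\|F_{-X}(\cdot-j)-F_{-X}\|_{(\alpha)}\le M\|F_{-X}'\|_{(\alpha)}=O(e^{-W}).$$

*All layers.* The map $\sigma\circ\bar T$ is 1-Lipschitz, so the $L-1$ errors in (C2) add. Their sum is

$$O(XVW^{-2}+XW^{-3})=O(\Lambda^{-1/3}).$$

By homogeneity, uniformly in $j$,

$$\big\|e^{sX}\cos^{L-1}(\pi s)\,g_j^L-F_0\big\|_{(\alpha)}=O(\Lambda^{-1/3}).$$

Let $\zeta$ be the $L^2$ normalization of $t^{-2s}F_0(t)$. This function is supported in $[e^{-W},1]$, and before normalization its norm is at most $e^{sW}$. Hence

$$\langle g_j^L,\zeta\rangle\ge\big(1-O(\Lambda^{-1/3})\big)\,e^{-s(\Lambda+3W)}\sec^{L-1}(\pi s).$$

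By the definition of $E$,

$$s(\Lambda+3W)+(L-1)\ln\cos\pi s\le E+3sW+\ln\sec\pi s=E+O(W\Lambda/L).$$

By (B2), the last term is $O(\Lambda^{-1/3})E$. Inequalities (A1) and (A2) complete the proof. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 2 (Weighted truncation [8], [9]).** Let $0<s<1/2$, and let $y$ be a finitely supported scalar sequence. For every integer $i$,

$$\|\mathbf 1_{[i,\infty)}\,y\|_s\le\sec(\pi s)\|y\|_s .$$

*Proof.* Translate so that $i=0$. Let $y^+$ and $y^-$ be the parts of $y$ on nonnegative and negative indices. The function $\Theta(z)=(1-z)^{2s}$ is analytic in the unit disc and continuous on its closure. On the circle, it has modulus $\lambda^{2s}$ and argument in $[-\pi s,\pi s]$. Hence

$$|\lambda^{2s}-\cos(\pi s)\Theta|\le\sin(\pi s)\lambda^{2s}.$$

The product $\widehat{y^+}\,\overline{\widehat{y^-}}\,\Theta$ has only positive frequencies, so its mean is zero. It follows that

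$$|\langle y^+,y^-\rangle_s|\le\sin(\pi s)\|y^+\|_s\|y^-\|_s .$$

Completing the square gives $\|y^++y^-\|_s^2\ge\cos^2(\pi s)\|y^+\|_s^2$. ∎

**Lemma 3 (Mellin symbol of $K$; classical, see [14]).** Let $0<\alpha<1$. The substitution $g(t)=t^{-\alpha}\psi(-\ln t)$ is an isometry from $\|\cdot\|_{(\alpha)}$ to $L^2(\mathbb R)$. The Fourier transform of $\psi$ at $\xi$ is the Mellin transform $\int_0^\infty g(t)t^{w-1}dt$ at $w=\alpha+\mathrm i\xi$. The operator $K$ is bounded in $\|\cdot\|_{(\alpha)}$ and multiplies this transform by $\cot\pi w$. In particular, its norm is at most $1/\sin\pi\alpha$.

The symbol comes from the identity

$$\mathrm{p.v.}\!\int_0^\infty\frac{t^{-w}}{t-1}\,dt=\pi\cot\pi w,\qquad0<\operatorname{Re}w<1 .$$
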